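\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ts}{\mathsf{t}}
\newcommand{\bor}{\beta^{\mathrm{or}}}
\newcommand{\seff}{s_{\mathrm{eff}}}
\newcommand{\Eopt}{\mathcal{E}^*}

\title{Implicit Regularization Attains the Exact Minimax Error\\ of Interpolation in Sparse Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model can fit noisy labels exactly and still predict well. For $s$-sparse regression with $n$ samples in dimension $d$, Zhou and Ge showed that gradient descent finds such a model when a diagonal linear network is given a skip connection. Their bound loses a factor $\log^4 d$ or more in squared error, and for Gaussian data it needs $s^4\lesssim n\lesssim d^{2/3}$. We prove that the same algorithm on the same model reaches squared error $(1+\eps)\sigma^2\big(2s\log(d/s)/n+n/(d-n)\big)$ throughout the range $s\log(d/s)\ll n<d$ with $d-n$ large. We also prove that no interpolator improves on this in the worst case, including the constants. We then put one trainable scalar on the skip connection. The resulting model is tuned without knowing the noise level or the sparsity, and on strong signals it converges to within lower-order error of the interpolator that is told the true support.
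\end{abstract}

\section{Introduction}

Which predictor gradient descent selects among those with zero training loss depends on how the model is parametrized. Sparse regression shows how much this choice matters. Here $y=\beta^{*\top}x+\xi$, where $x\sim N(0,I_d)$, $\xi\sim N(0,\sigma^2)$ and $\beta^*$ has at most $s$ nonzero entries. With $n\ll d$ samples, the minimum $\ell_2$ norm interpolator misses most of the signal \citep{bllt}. The minimum $\ell_1$ norm interpolator has squared error of order $\sigma^2/\log(d/n)$ \citep{cl,wdy}.

\citet{zg} combined the two biases in the model $\beta=v+\lambda(w^{\odot2}-u^{\odot2})$. Assuming that all nonzero entries of $\beta^*$ have constant size, they proved that gradient descent interpolates with
\begin{equation}\label{eq:zg}
\norm{\beta-\beta^*}^2=O\Big(\sigma^2s\log^4(d)\Big(\frac{\log d}{n}+\frac nd\Big)\Big).
\end{equation}
For Gaussian data their theorem requires $\tilde\Omega(s^4)\le n\le\tilde O(\min\{d/s^4,d^{2/3}\})$. They attribute the extra factors and the upper limit on $n$ to their analysis. We ask how small the error of an interpolator can be, constants included, and whether implicit regularization gets there.

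\subsection{Our Result and Technique}

Define
\[
\Eopt:=\sigma^2\Big(\frac{2s\log(d/s)}{n}+\frac{n}{d-n}\Big).
\]

\begin{theorem}[Informal]
Suppose $s\log(ed/s)\ll n$ and $d-n\gg1$, and fix $\eps>0$.
\begin{enumerate}
\item For every $s$-sparse $\beta^*$, suitably tuned gradient descent on $v+\lambda(w^{\odot2}-u^{\odot2})$ interpolates with squared error at most $(1+\eps)\Eopt$.
\item Every interpolator has squared error at least $(1-\eps)\Eopt$ on some $s$-sparse target.
\item Let $d\ge2n$ and $n\ge\tilde\Omega(s)$. Gradient descent on $\gamma^2v+\lambda(w^{\odot2}-u^{\odot2})$, with a trainable scalar $\gamma$, interpolates with squared error $O(\sigma^2(s\log(d)/n+n/d))$. This improves to $O(\sigma^2(s/n+n/d))$ if the nonzero entries of $\beta^*$ exceed $\tilde\Omega(\sigma/\sqrt n)$. The tuning uses neither $\sigma$ nor $s$.
\end{enumerate}
\end{theorem}

The formal statements are Corollary~\ref{cor:main}, Theorem~\ref{thm:lower} and Theorem~\ref{thm:gate}. Part 3 is compatible with part 2, because the lower bound uses signals too weak to be located.

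For part 1 we do not track the signal coordinates over time. A potential function shows that, once the residual is small, the iterate nearly satisfies the optimality conditions of a preconditioned Lasso. For part 3 we show that the scalar $\gamma$ acts as a timer whose speed is proportional to the noise level. It opens the skip connection after the signal is learned and before the sparse branch starts to fit noise.

\subsection{Related Works}

\paragraph{Min-norm interpolators}
Minimum $\ell_p$ norm interpolation with $p$ close to $1$ comes within logarithmic factors of the rate $1/n$ in suitable regimes \citep{drsy}. Recent work treats $\ell_q$ and general norms in broader settings \citep{alss,bs}, and \citet{vh} optimize over separable potentials when $n$ and $d$ are proportional. We know of no earlier result in which gradient descent reaches the sharp constant for sparse interpolation.

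\paragraph{Hybrid model}
\citet{mvss} observed that every interpolator pays at least the cost of the minimum-norm fit of the noise. They matched this cost with two explicit steps: run a sparse estimator, then interpolate its residual. Without the interpolation constraint, the sharp minimax error is $2\sigma^2s\log(d/s)/n$ \citep{sc}. Our lower bound shows that the two costs add. The convex problem behind our first result is the interpolating limit of the lava estimator \citep{chl}, and its sparse part is the preconditioned Lasso of \citet{jr}. As in \citet{blt}, we let about $s$ noise coordinates exceed the threshold, which gives $\log(d/s)$ in place of $\log d$.

\paragraph{Mirror descent}
The exponential form of the weights is well known \citep{wood,lwla}, and \citet{even} describe the correction caused by a finite step size. Our relative entropy potential goes back to \citet{kw}. For the gate we use approximate balancedness of layers, as in \citet{dhl}.

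\paragraph{Early stopping}
Early-stopped diagonal networks and inverse scale space flows can avoid the bias of the Lasso \citep{vkr,zyh,osher}. Recently \citet{dbf} obtained the rate $\sigma^2s/n$ for the limiting dynamics with $n\gtrsim s^2+s\log d$. These estimators need a stopping rule and do not interpolate. From \citet{osher} we borrow the comparison with dynamics restricted to the true support. The reason $\sigma$ drops out of our tuning is the same as for the square-root Lasso \citep{bcw}.

\section{Preliminary}

\paragraph{Notation}
We write $\norm\cdot$ for the Euclidean and operator norms, $\odot$ for entrywise products and powers, and $X_j$ for the $j$-th column of $X$. The vector $h_S$ agrees with $h$ on $S$ and vanishes elsewhere. Constants $c,C$ are absolute, while $c_\eps,C_\eps$ depend only on $\eps$. The notation $\tilde O,\tilde\Omega$ hides logarithms, including those of the signal-to-noise ratio.

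\paragraph{Target function and data}
We observe $X\in\R^{n\times d}$ of rank $n<d$ and $y=X\beta^*+\xi$. The target is supported in a set $S$ of size $s\ge1$. \emph{Gaussian data} means that $X$ has i.i.d.\ $N(0,1)$ entries and that $\xi\sim N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$. Put
\[
X^+=X^\top(XX^\top)^{-1},\qquad \Pi=X^+X,\qquad \Pi^\perp=I-\Pi,\qquad z=X^+\xi .
\]
Every $\beta$ with residual $r=X\beta-y$ has the orthogonal decomposition
\begin{equation}\label{eq:decomp}
\beta-\beta^*=(z+X^+r)+\Pi^\perp(\beta-\beta^*).
\end{equation}

\paragraph{Learner model, loss and algorithm}
Let $p=\lambda w^{\odot2}$, $m=\lambda u^{\odot2}$ and $b=p-m$. The \emph{plain model} of \citet{zg} is $\beta=v+b$, and the \emph{gated model} is $\beta=\gamma^2v+b$. We run gradient descent with step size $\eta$ on $L=\norm{r}^2/2n$, starting from $v_0=0$, $w_0=u_0=\alpha\mathbf 1$ and $\gamma_0=\alpha$. With $g_t=X^\top r_t/n$ and $\omega_t=-2\eta\lambda g_t$, the updates are
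\begin{align*}
\text{both models:}\quad&w_{t+1}=w_t\odot(1+\omega_t),\qquad u_{t+1}=u_t\odot(1-\omega_t),\\
\text{plain:}\quad&v_{t+1}=v_t-\eta g_t,\\
\text{gated:}\quad&v_{t+1}=v_t-\eta\gamma_t^2g_t,\qquad \gamma_{t+1}=\gamma_t-2\eta\gamma_t\ip{g_t}{v_t}.
\end{align*}
We write $a=\lambda\alpha^2$. In both models $v_t$ stays in the row space of $X$, so $\Pi^\perp\beta_t=\Pi^\perp b_t$.

\paragraph{Properties of the input data}
Let $Q=\sqrt{d/n}\,\Pi$, $\zeta=(d/n)z$ and $\mu=\lambda_{\min}(XX^\top)/d$. The assumption below has parameters $\eps\in(0,1/10]$ and $\tau>0$.

\begin{assumption}\label{ass}
We have $\norm X\le3\sqrt d$ and $\max_j\norm{X_j}^2\le2n$, and for all $h\in\R^d$,
\begin{align}
\norm h&\le(1+\eps)\norm{Qh}+\frac{\eps}{2\sqrt s}\norm{h_{S^c}}_1,\label{eq:re}\\
\ip\zeta h&\le(1-\eps)\tau\norm{h_{S^c}}_1+\eps\tau\sqrt s\,(\norm h+\norm{Qh}).\label{eq:noise}
\end{align}
\end{assumption}

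It covers Gaussian data as well as the deterministic setting of \citet{zg}. The proof is in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:data}
(i) Take Gaussian data with $n\ge C_\eps s\log(ed/s)$, and let
\[
\tau=(1+3\eps)\,\sigma\sqrt{\frac{2d\log(d/s)}{n(d-n)}} .
\]
With probability at least $1-Ce^{-c_\eps s\log(d/s)}-Ce^{-c_\eps(d-n)}$, Assumption~\ref{ass} holds and $\norm z^2\le(1+\eps)\sigma^2n/(d-n)$.

(ii) Suppose all entries of $X^\top X/n-I$ are at most $c/s$ in absolute value, $n\le cd$, and
\[
\norm{XX^\top/d-I}=O(\sqrt{n/d}),\qquad\norm\xi=O(\sigma\sqrt n),\qquad\norm{X^\top\xi/n}_\infty=O(\sigma\sqrt{\log(d)/n}).
\]
Then Assumption~\ref{ass} holds with $\eps=1/10$ and $\tau=C\sigma(\sqrt{\log(d)/n}+\sqrt{n/(sd)})$, and $\norm z^2=O(\sigma^2n/d)$. Here $c$ and $C$ depend on the implied constants.
\end{lemma}

The hypotheses of the main theorem of \citet{zg} imply those of part (ii), since their restricted isometry constant is at most $cs^{-3/2}$ and bounds every entry of $X^\top X/n-I$.

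\section{Main Result}

\begin{theorem}[Main result]\label{thm:main}
Under Assumption~\ref{ass}, take any $R\ge\max\{2,\ \norm{\beta^*}_1/\tau,\ d\norm z^2/(n\tau^2)\}$ and any $\Lambda\ge C\eps^{-1}\log(Rd/\eps)$. Train the plain model with
\[
\lambda=\frac{\Lambda d}{4n\tau},\qquad \lambda\alpha^2=\frac{\tau e^{-\Lambda}}{d},\qquad\eta\le\frac{n}{100\,d\Lambda^2R}.
\]
Then $L_t\le(1-\eta\mu d/n)^{2t}L_0$ for all $t$. For every $t\ge T:=\frac{n}{\eta\mu d}\log\frac{5R}{\eps\sqrt\mu}$,
\[
\norm{\beta_t-\beta^*}^2\le(1+\eps)\norm z^2+(1+32\eps)s\tau^2 .
\]
\end{theorem}

\begin{corollary}[Exact minimax error]\label{cor:main}
Use the parameters of Theorem~\ref{thm:main} with $\tau$ from Lemma~\ref{lem:data} and any $R\ge2n+\sqrt n\norm{\beta^*}_1/\sigma$. In case (i) of that lemma, with the probability stated there, the training loss tends to $0$ and
\[
\norm{\beta_t-\beta^*}^2\le(1+C\eps)\,\Eopt\qquad\text{for all }t\ge T.
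\]
In case (ii) the same holds with the bound $O(\sigma^2s\log(d)/n+\sigma^2n/d)$.
\end{corollary}

Compared with \eqref{eq:zg}, the factor $\log^4d$ is gone from both terms and the factor $s$ is gone from the second. The sample size drops from $\tilde\Omega(s^4)$ to $O(s\log(d/s))$, $n$ may be nearly $d$, and the nonzero entries of $\beta^*$ may have any size. For fixed $\eps$, the initialization need only be polynomially small.

The step size is also much larger. If $d\ge2n$ then $\mu\ge1/25$ with high probability, so we can take $T=\tilde O(n+\sqrt n\norm{\beta^*}_1/\sigma)$. The step size of \citet{zg} gives $\tilde O(\sqrt s\,d^{5/2}/(n\sigma^3))$ iterations when $n\le\sqrt d$.

Neither constant in $\Eopt$ can be lowered, even with a known bound on the signal.

\begin{theorem}[Lower bound]\label{thm:lower}
Take Gaussian data with $s\log(ed/s)/n\to0$ and $d-n\to\infty$. For every fixed $\eps\in(0,1)$,
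\[
\inf_{\hat\beta:\ X\hat\beta=y}\ \ \sup_{\norm{\beta^*}_0\le s,\ \norm{\beta^*}\le\sigma}\ \Pr\big(\norm{\hat\beta-\beta^*}^2\ge(1-\eps)\Eopt\big)\to1,
\]
where the infimum is over all estimators that interpolate the data.
\end{theorem}

Two questions remain. The tuning above uses $\sigma$ and $s$. Also, on strong signals, such as those assumed by \citet{zg}, one may hope to do as well as if $S$ were known. The gated model answers both. Let $\hat b$ be the least squares estimator supported on $S$, and define the \emph{oracle interpolator} $\bor=\hat b+X^+(y-X\hat b)$. By \eqref{eq:decomp} and the formula for the mean of an inverse Wishart matrix,
\begin{equation}\label{eq:oracle}
\E\norm{\bor-\beta^*}^2\le\E\norm{\hat b-\beta^*}^2+\E\norm z^2=\sigma^2\Big(\frac{s}{n-s-1}+\frac{n}{d-n-1}\Big).
\end{equation}

\begin{theorem}[Oracle interpolation without knowing $\sigma$ or $s$]\label{thm:gate}
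There are absolute constants $c_0,c,C>0$ for which the following holds. Take Gaussian data with $d\ge2n$ and $n\ge Cs\log(d)\log(2+\norm{\beta^*}/\sigma)$. Let $N\ge\max\{d,\sigma,1/\sigma,\norm{\beta^*}\}$, and train the gated model with
\[
\alpha\le N^{-C},\qquad\lambda=c_0\,\alpha\log(1/\alpha)\sqrt{d/\log d},\qquad\eta\le\alpha^3 .
\]
With probability at least $1-C/d$, every $t\ge1/(\eta\alpha^2)$ satisfies $L_t\le e^{-\alpha\eta t}L_0$ and
\[
\norm{\beta_t-\bor}\le C\sigma\sqrt{\frac{\seff\log d}{n}}+\alpha^{1/4},\qquad \seff:=\inf_{M\ge0}\big(s_M+se^{-cM}\big).
\]
Here $s_M$ counts the $j\in S$ with $|\beta_j^*|<M\sigma\sqrt{\log(d)/n}$.
\end{theorem}

The parameters depend only on $d$ and the loose bound $N$. Taking $M=0$ gives $\seff\le s$ for every target. If $\min_{j\in S}|\beta_j^*|\ge(2/c)\,\sigma\sqrt{\log(d)/n}\,\log\log d$, then $\seff\le s/\log^2d$, and so
\[
\norm{\beta_t-\bor}^2=O\Big(\frac{\sigma^2s}{n\log d}\Big).
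\]
This is of lower order than \eqref{eq:oracle}. In particular, for the signals of \citet{zg} the squared error is $O(\sigma^2(s/n+n/d))$ in probability, with no logarithm at all.

\section{Intuitions for the Training Dynamics}

This section is heuristic, and the proofs do not rely on it.

\paragraph{The plain model enforces a threshold}
Both branches integrate the same gradient, so $b_j\approx2a\sinh(4\lambda v_j)$. With our parameters this is negligible when $(d/n)|v_j|$ is slightly below $\tau$, and enormous when it is slightly above. Hence $(d/n)v$ behaves like $\tau$ times a subgradient of $\norm b_1$. Interpolation forces $v=X^+(y-Xb)$. Together these say that $b$ minimizes
\[
\frac{d}{2n}\norm{X^+(y-Xb)}^2+\tau\norm b_1 ,
\]
whatever the order in which the coordinates were learned. This Lasso makes an error of about $\tau$ on each signal coordinate, including the strong ones, which it shrinks.

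\paragraph{Stages of training in the gated model}
The gate separates the two branches in time.
\begin{itemize}
\item In Stage 1, $\gamma^2v$ is negligible and the diagonal network fits the signal without shrinking it. The residual soon has norm about $\sigma\sqrt n$, and drives $\gamma$ to blow up at a time proportional to $1/\sigma$. A coordinate outside $S$ also needs time proportional to $1/\sigma$ to become active. The ratio of the two times is free of $\sigma$, and $\lambda$ is chosen so that the gate wins.
\item In Stage 2, the open skip connection fits the residual so quickly that $b$ has no time to move.
\end{itemize}

\section{Proof Sketch}

This section states the main lemmas, and the appendices prove them in full. Both models use the following form of the weights.

\begin{lemma}\label{lem:exp}
Suppose $\norm{\omega_k}_\infty\le1/2$ for all $k<t$, and put $\rho_t=-\eta\sum_{k<t}g_k$. Then
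\[
p_{t,j}=a\,e^{4\lambda\rho_{t,j}-D^+_{t,j}},\qquad m_{t,j}=a\,e^{-4\lambda\rho_{t,j}-D^-_{t,j}},\qquad 0\le D^\pm_{t,j}\le2\sum_{k<t}\omega_{k,j}^2 .
\]
In particular $p_{t,j}m_{t,j}\le a^2$, and so $p_{t,j}+m_{t,j}\le|b_{t,j}|+2a$.
\end{lemma}

\subsection{The Plain Model: Approximate Optimality}

The next three lemmas are in the setting of Theorem~\ref{thm:main} and are proved in Appendix~\ref{app:plain}. The first bounds the total discretization error by a constant. This is enough because the error is added to an exponent of size $\Lambda$.

\begin{lemma}[Convergence]\label{lem:conv}
For all $t$, we have $\norm{\omega_t}_\infty\le1/2$, $\norm{p_t+m_t}_1\le8\Lambda R\tau$ and $D^\pm_{t,j}\le1$. Moreover $\norm{r_t}\le(1-\eta\mu d/n)^t\norm y$ and $\norm y\le5R\tau\sqrt n$.
\end{lemma}

\begin{lemma}[Approximate subgradient]\label{lem:kkt}
For all $t$ and $j$, the vector $\bar v=(d/n)v_t$ satisfies
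\[
|\bar v_j|\le(1+\eps)\tau,\qquad \bar v_jb_{t,j}\ge\tau|b_{t,j}|-\eps\tau^2/d .
\]
\end{lemma}

\begin{lemma}[Error of the sparse branch]\label{lem:err}
If $\norm{r_t}\le\eps\tau\sqrt{\mu ns}$, then $\norm{b_t-\beta^*}\le(1+10\eps)\tau\sqrt s$.
\end{lemma}

\subsection{The Gated Model, Stage 1: Learning the Signal}

Let $T_1$ be the first time at which $\norm{v_t}\ge\sqrt\alpha$. Before $T_1$, the summed residual follows a gradient flow that involves only the columns in $S$. We show that this flow has short length. A short curve independent of $X_j$ stays nearly orthogonal to $X_j$, so coordinates outside $S$ remain inactive. The length bound also keeps the gate from opening early. Details are in Appendix~\ref{app:s1}.

\begin{lemma}[Stage 1]\label{lem:s1}
In the setting of Theorem~\ref{thm:gate}, with probability at least $1-C/d$, the time $T_1$ is finite and $\norm{b_{T_1}-\hat b}\le C\sigma\sqrt{\seff\log(d)/n}+\alpha^{0.8}$.
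\end{lemma}

\subsection{The Gated Model, Stage 2: Memorizing the Noise}

After $T_1$ the gate opens in about $\alpha^{-1/2}/\eta$ steps, while the diagonal weights change at a relative rate of about $\eta\alpha$ per step. Once the loss has dropped by a fixed margin, the gate cannot close again. Details are in Appendix~\ref{app:s2}.

\begin{lemma}[Stage 2]\label{lem:s2}
On the event of Lemma~\ref{lem:s1}, $\norm{b_t-b_{T_1}}\le\alpha^{0.3}$ for all $t\ge T_1$. Every $t\ge1/(\eta\alpha^2)$ satisfies $t\ge T_1$ and $L_t\le e^{-\alpha\eta t}L_0$.
\end{lemma}

\section{Conclusion}

Gradient descent on a diagonal network with a skip connection attains the smallest worst-case error available to any interpolator, including the constants. One trainable gate removes the need to know $\sigma$ and $s$, and gives the oracle error on strong signals. Our sharp statements are for isotropic Gaussian data. For the gated model we use a small, though polynomial, step size, and we do not obtain the sharp worst-case constant. Whether one parametrization can have all these properties at once is left open.

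\appendix

\section{Preliminary}\label{app:prelim}

Besides $\chi^2$ tail bounds and Gaussian concentration for Lipschitz functions, we use three standard facts.
\begin{itemize}
\item[(F1)] For $l\le k$, the singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$ \citep[Corollary 5.35]{ver}.
\item[(F2)] For Gaussian data, $\norm z^2=\xi^\top(XX^\top)^{-1}\xi$ has the law of $\sigma^2\chi^2_n/\chi^2_{d-n+1}$, with independent numerator and denominator. By rotation invariance, $z/\norm z$ is uniform on the sphere and $\Pi$ is a uniformly random projection of rank $n$.
\item[(F3)] For a fixed unit vector $h$ and $\delta\in(0,1)$, we have $\Pr(|\norm{Qh}^2-1|>\delta)\le2e^{-c\delta^2n}$ \citep[Lemma 2.2]{dg}. By the net argument of \citet[Lemma 5.1]{bddw}, it follows that $(1-\delta)\norm h\le\norm{Qh}\le(1+\delta)\norm h$ for all $k$-sparse $h$, with probability at least $1-2\binom dk(12/\delta)^ke^{-c\delta^2n}$.
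\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:data}(i)]
Put $\ell=\log(d/s)$. Since $d>n\ge C_\eps s$, we may assume $\ell\ge6/\eps^2$. Also $n\ge C_\eps\log d$, so the bounds on $\norm X$ and $\norm{X_j}$ fail with probability at most $Ce^{-cn}$.

For \eqref{eq:re}, let $k=\lceil36s/\eps^2\rceil$ and apply (F3) with sparsity $s+k$ and $\delta=\eps/2$. It fails with probability at most $2e^{-c_\eps n}$. Let $h^0$ be the restriction of $h$ to $S$ and the $k$ largest entries outside $S$. Split the remaining entries, in decreasing order of magnitude, into blocks $h^1,h^2,\dots$ of size $k$. Then $\sum_{i\ge1}\norm{h^i}\le E:=\norm{h_{S^c}}_1/\sqrt k$, and
\[
\norm h\le\norm{h^0}+E\le\frac{\norm{Qh}+(1+\delta)E}{1-\delta}+E\le(1+\eps)\norm{Qh}+3E .
\]
This gives \eqref{eq:re}.

For \eqref{eq:noise}, multiply $z/\norm z$ by an independent $\chi_d$ variable to obtain $G\sim N(0,I_d)$. Then $\zeta=\varsigma G$ with $\varsigma=\norm\zeta/\norm G$. By (F2), outside an event of probability $Ce^{-c\eps^2\min\{n,d-n\}}$, the stated bound on $\norm z$ holds and $\varsigma\le(1+\eps)\sigma\sqrt{d/(n(d-n))}$. The latter gives $\varsigma\sqrt{2\ell}\le(1-\eps)\tau$. By Cauchy--Schwarz,
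\[
\ip Gh\le\sqrt{2\ell}\,\norm{h_{S^c}}_1+Z\norm h,\qquad Z^2:=\norm{G_S}^2+\sum_{j\notin S}(|G_j|-\sqrt{2\ell})_+^2 .
\]
From $\Pr(|G_j|>x)\le e^{-x^2/2}$ we get $\E Z^2\le s+2de^{-\ell}=3s\le\eps^2s\ell/2$. As $Z$ is $1$-Lipschitz in $G$, we have $Z\le\eps\sqrt{2s\ell}$ with probability at least $1-e^{-\eps^2s\ell/4}$. Then $\varsigma Z\le\eps\tau\sqrt s$, which proves \eqref{eq:noise}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:data}(ii)]
The bounds on $\norm X$, $\norm{X_j}$ and $\norm z$ are immediate. Let $K=XX^\top/d$ and $\kappa=\norm{K-I}=O(\sqrt{n/d})$, which is small. Since $\norm{Qh}^2=(Xh)^\top K^{-1}Xh/n$, we have $\norm{Xh}^2/n\le(1+\kappa)\norm{Qh}^2$. The entrywise bound gives $\norm h^2\le\norm{Xh}^2/n+(c/s)\norm h_1^2$. Hence
\[
\norm h\le\sqrt{1+\kappa}\,\norm{Qh}+\sqrt c\,\big(\norm h+\norm{h_{S^c}}_1/\sqrt s\big),
\]
which yields \eqref{eq:re} for small $c$. Next, $\zeta=X^\top\xi/n+X^\top(K^{-1}-I)\xi/n$. Therefore
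\[
\ip\zeta h\le O\big(\sigma\sqrt{\log(d)/n}\big)\big(\norm{h_{S^c}}_1+\sqrt s\norm h\big)+O\big(\sigma\sqrt{n/d}\big)\norm{Qh},
\]
which yields \eqref{eq:noise}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
We have $\log(p_{t,j}/a)=2\sum_{k<t}\log(1+\omega_{k,j})$ and $2\sum_{k<t}\omega_k=4\lambda\rho_t$. Now use $0\le x-\log(1+x)\le x^2$ for $|x|\le1/2$. For $m$, replace $\omega$ by $-\omega$.
\end{proof}

\section{Proof for the Plain Model}\label{app:plain}

Put $B=8\Lambda R\tau$. The choice of parameters gives
\begin{equation}\label{eq:par}
\eta\lambda B\le1/50,\qquad\eta d/n\le1/200,\qquad\eps\Lambda\ge\log(8e\Lambda Rd)\ge1 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
First, $\norm y\le\norm{X\beta^*}+\norm{Xz}\le\sqrt{2n}R\tau+3\tau\sqrt{Rn}\le5R\tau\sqrt n$.

For $k\ge0$ and $x>0$ let $\mathrm{KL}(k,x)=k\log(k/x)-k+x\ge0$, with $\mathrm{KL}(0,x)=x$. Note that $x\le2\,\mathrm{KL}(k,x)+2k$, because $2\log(x/k)\le x/k$. Define
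\[
\Phi_t=2\lambda\norm{v_t-z}^2+\sum_j\Big[\mathrm{KL}\big((\beta_j^*)_+,p_{t,j}\big)+\mathrm{KL}\big((\beta_j^*)_-,m_{t,j}\big)\Big].
\]
We have $2\lambda\norm z^2\le\Lambda R\tau/2$, $\log(|\beta_j^*|/a)\le\Lambda+\log(Rd)\le2\Lambda$ and $2da\le\tau$. Hence $\Phi_0\le3\Lambda R\tau$.

We show by induction that $\Phi_t\le\Phi_0$ and $\norm{r_t}\le\norm y$. Assume this at time $t$ and drop the subscript. Then
\[
\norm{p+m}_1\le2\Phi_0+2R\tau\le B,\qquad\norm g_\infty^2\le2\norm r^2/n\le B^2,
\]
and so $\norm\omega_\infty\le2\eta\lambda B\le1/2$.

\emph{Residual.} The update is exactly $\beta_{t+1}-\beta_t=-\eta Jg$, where $J$ is diagonal with
\[
J_{jj}=1+2\lambda\big[p_j(2+\omega_j)+m_j(2-\omega_j)\big]\in\big[1,\ 1+5\lambda(p_j+m_j)\big].
\]
Thus $r_{t+1}=(I-\eta XJX^\top/n)r$. The eigenvalues of $XJX^\top/n$ lie between $\mu d/n$ and $9d/n+10\lambda B\le1/\eta$. Therefore $\norm{r_{t+1}}\le(1-\eta\mu d/n)\norm r$.

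\emph{Potential.} For $|\omega_j|\le1/2$,
\[
\mathrm{KL}(k,x(1\pm\omega_j)^2)-\mathrm{KL}(k,x)\le\pm2\omega_j(x-k)+\omega_j^2(2k+x).
\]
Summing over coordinates and adding the change of the quadratic term,
\[
\Phi_{t+1}-\Phi_t\le-4\lambda\eta\ip g{\beta-\beta^*-z}+2\lambda\eta^2\norm g^2+4\eta^2\lambda^2\norm g_\infty^2(2R\tau+B).
\]
Since $X(\beta^*+z)=y$, the inner product equals $\norm r^2/n$. By \eqref{eq:par}, the last two terms total at most $(18\eta d/n+10\eta\lambda B)\lambda\eta\norm r^2/n\le\lambda\eta\norm r^2/n$. So $\Phi_{t+1}\le\Phi_t-3\lambda\eta\norm r^2/n$, which closes the induction.

Summing this inequality gives $\lambda\eta\sum_k\norm{r_k}^2/n\le\Lambda R\tau$. By Lemma~\ref{lem:exp},
\[
D^\pm_{t,j}\le16\eta^2\lambda^2\sum_k\norm{r_k}^2/n\le2\eta\lambda B\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kkt}]
Here $\rho_t=v_t$ and $4\lambda v_t=\Lambda\bar v/\tau$. With $a=\tau e^{-\Lambda}/d$, Lemma~\ref{lem:exp} reads
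\[
\bar v_j=\tau+\frac\tau\Lambda\Big(\log\frac{dp_j}{\tau}+D_j^+\Big),\qquad-\bar v_j=\tau+\frac\tau\Lambda\Big(\log\frac{dm_j}{\tau}+D_j^-\Big).
\]
The first claim follows from $p_j,m_j\le B$, $D_j^\pm\le1$ and \eqref{eq:par}. For the second, multiply the two identities by $p_j$ and $m_j$ and add them. Using $D_j^\pm\ge0$ and $x\log x\ge-1/e$, we get
\[
\bar v_jb_j\ge\tau(p_j+m_j)-\frac{2\tau^2}{e\Lambda d}\ge\tau|b_j|-\frac{\eps\tau^2}d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:err}]
Let $h=b_t-\beta^*$. Applying $\Pi$ to \eqref{eq:decomp} gives $\Pi h+v_t=z+X^+r_t$. Take the inner product with $(d/n)h$:
\[
\norm{Qh}^2=\ip\zeta h-\ip{\bar v}h+(d/n)\ip{X^+r_t}{\Pi h}.
\]
The last term is at most $\norm{r_t}\norm{Qh}/\sqrt{\mu n}\le\eps\tau\sqrt s\norm{Qh}$. Since $h_j=b_{t,j}$ outside $S$, Lemma~\ref{lem:kkt} gives
\[
-\ip{\bar v}h\le(1+\eps)\tau\sqrt s\norm h-\tau\norm{h_{S^c}}_1+\eps\tau^2 .
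\]
Set $H=\norm h/(\tau\sqrt s)$, $H_Q=\norm{Qh}/(\tau\sqrt s)$ and $H_1=\eps\norm{h_{S^c}}_1/(\tau s)$. Then \eqref{eq:noise} and \eqref{eq:re} yield, respectively,
\[
H_Q^2+H_1\le(1+2\eps)H+2\eps H_Q+\eps,\qquad2H\le2(1+\eps)H_Q+H_1 .
\]
Adding them, $(1-2\eps)H\le2(1+2\eps)H_Q-H_Q^2+\eps\le(1+2\eps)^2+\eps$. For $\eps\le1/10$ this implies $H\le1+10\eps$.
\end{proof}

\section{Proof for Stage 1}\label{app:s1}

In this appendix and the next we work in the setting of Theorem~\ref{thm:gate}, with $C_1=800$ and $c_0=1/(20C_1)$. Define
\[
A=\log(1/\alpha),\qquad U=\frac{\lambda}{\alpha\sqrt d}=\frac{c_0A}{\sqrt{\log d}},\qquad\ts_*=\frac{U}{\sigma\sqrt n},\qquad\bar\eta=\frac{4\lambda\eta}{n},\qquad\phi_t=\gamma_t^2v_t .
\]
The symbol $\poly$ denotes a quantity of the form $(NA)^{C'}$, where the absolute exponent $C'$ may change between occurrences and does not depend on the constant $C$ of the theorem. We take $C$ so large that $\alpha^{1/100}\poly\le1$ at each of the finitely many occurrences. We may also assume $N\ge16$, $U\ge1$ and $c_0A\ge1$. In particular $\lambda\le\alpha\,\poly$ and $\alpha^3\le a\le\alpha^3\poly$.

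Let $X_S$ be the submatrix of columns in $S$. Put $\xi^\perp=y-X\hat b$, the projection of $\xi$ onto the orthogonal complement of these columns. By (F1) and Gaussian tail bounds, the following hold with probability at least $1-C/d$:
\begin{itemize}
\item the singular values of $X_S$ lie in $[\sqrt n/2,2\sqrt n]$, and those of $X$ lie in $[\sqrt d/5,2\sqrt d]$;
\item $\sigma\sqrt n/2\le\norm{\xi^\perp}\le\norm\xi\le2\sigma\sqrt n$;
\item $\norm{\hat b-\beta^*}_\infty\le4\sigma\sqrt{\log(d)/n}$, and hence $\norm{\hat b}\le2N$.
\end{itemize}
We work on this event and on the event in Lemma~\ref{lem:flow}(b).

\subsection{Descent and balance}

Call a time $t$ \emph{regular} if $\norm{b_k}\le N^2$ for all $k\le t$.

\begin{lemma}\label{lem:reg}
If $t$ is regular, then $\norm{\omega_t}_\infty\le1/2$, $\norm{\nabla L_t}\le\poly$ and $L_{t+1}\le L_t-\frac\eta2\norm{\nabla L_t}^2$. Moreover, for all $k\le t+1$,
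\begin{equation}\label{eq:bal}
\tfrac12(\alpha^2+\norm{v_k}^2)\le\gamma_k^2\le2(\alpha^2+\norm{v_k}^2).
\end{equation}
\end{lemma}

\begin{proof}
Use induction on $t$, so that $\norm{r_t}\le\norm y\le\poly$ and \eqref{eq:bal} holds up to time $t$. Then $\norm{\omega_t}_\infty\le1/2$. The vector $\phi_t$ lies in the row space and $X\phi_t=r_t+y-Xb_t$, so $\norm{\phi_t}\le\poly$. By \eqref{eq:bal}, $\norm{v_t}$ and $|\gamma_t|$ are at most $\poly$. By Lemma~\ref{lem:exp}, so are $\lambda w_{t,j}^2$ and $\lambda u_{t,j}^2$.

Since $\lambda\le1$, the gradient and Hessian of $L$ in the parameters are bounded by $\poly$ within distance $1$ of the iterate. The descent inequality follows from $\eta\le\alpha^3$. Consequently the squared step lengths so far sum to at most $2\eta L_0$.

The increments of each step satisfy $\gamma\,\Delta\gamma=2\ip v{\Delta v}$, so $\gamma^2-2\norm v^2$ changes by $(\Delta\gamma)^2-2\norm{\Delta v}^2$. It therefore stays within $4\eta L_0\le\alpha^2/2$ of $\alpha^2$. This gives \eqref{eq:bal} at time $t+1$.
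\end{proof}

\subsection{A reference flow on the support}

Let $\psi(\ts)$ be the gradient flow, started at $0$, of the convex function
\[
F(\psi)=\sum_{j\in S}\big[2a\cosh(X_j^\top\psi)-\hat b_jX_j^\top\psi\big].
\]
It stays in the column space of $X_S$. Put $\tilde b_j=2a\sinh(X_j^\top\psi)$ for $j\in S$ and $\tilde b_j=0$ otherwise, so that $\nabla F=X(\tilde b-\hat b)$. The curve $\tilde\theta(\ts)=\psi(\ts)+\ts\,\xi^\perp$ depends only on $(X_S,\xi)$ and solves
\[
\tilde\theta'=-\mathcal G(\tilde\theta),\qquad\mathcal G(\theta):=\sum_{j\in S}2a\sinh(X_j^\top\theta)X_j-y .
\]
The map $\mathcal G$ is monotone, being the gradient of a convex function.

\begin{lemma}\label{lem:flow}
We have $\norm{\tilde b(\ts)}\le10N$ for all $\ts$. In addition:
\begin{itemize}
\item[(a)] For $\ts\le C_1\ts_*$, the length of $\tilde\theta$ on $[0,\ts]$ is at most $U/8+2U\ts/\ts_*$.
\item[(b)] Except on an event of probability $2/d$, $|X_j^\top\tilde\theta(\ts)|\le A/2$ for all $j\notin S$ and $\ts\le C_1\ts_*$.
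\item[(c)] For $\ts\ge\ts_*/8$, $\norm{\tilde b(\ts)-\hat b}^2\le C\sigma^2\seff\log(d)/n$.
\end{itemize}
\end{lemma}

\begin{proof}
By convexity, $\norm{\nabla F}$ does not increase along the flow. Hence $\norm{\tilde b-\hat b}\le2\norm{X\hat b}/\sqrt n\le8N$, which is the first claim.

Let $\psi^*$ be the minimizer of $F$ in the column space of $X_S$, given by $2a\sinh(X_j^\top\psi^*)=\hat b_j$ for $j\in S$. Since $a\ge\alpha^3$, both $|X_j^\top\psi^*|$ and $|X_j^\top\psi(\ts)|$ are at most $4A$ for $j\in S$. In particular $\norm{\psi^*}\le8A\sqrt{s/n}$.

By convexity, the derivative of $\frac12\norm{\psi-\psi^*}^2+(\ts-\ts_0)(F(\psi)-F(\psi^*))$ is at most $-(\ts-\ts_0)\norm{\nabla F}^2$. So for any $\ts_0\ge0$,
\begin{equation}\label{eq:flow}
\int_{\ts_0}^\infty(\ts-\ts_0)\norm{\nabla F}^2\,d\ts\le\tfrac12\norm{\psi(\ts_0)-\psi^*}^2,\qquad\norm{\nabla F(\psi(\ts))}\le\frac{\norm{\psi(\ts_0)-\psi^*}}{\ts-\ts_0}\quad(\ts>\ts_0).
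\end{equation}

(a) Let $\Gamma=2+\norm{\beta^*}/\sigma$. Since $\norm{\nabla F(0)}\le\norm y\le2\Gamma\sigma\sqrt n$, the length of $\psi$ up to time $\ts_*/(32\Gamma)$ is at most $U/16$. By Cauchy--Schwarz and \eqref{eq:flow} with $\ts_0=0$, its further length up to time $C_1\ts_*$ is at most
\[
\norm{\psi^*}\sqrt{\log(32C_1\Gamma)}\le8A\sqrt{s\log(32C_1\Gamma)/n}\le U/16,
\]
by the assumption on $n$. The term $\ts\,\xi^\perp$ adds at most $2\sigma\sqrt n\,\ts=2U\ts/\ts_*$.

(b) Condition on $(X_S,\xi)$, and let $\mathcal L\le3C_1U$ be the length of $\tilde\theta$ on $[0,C_1\ts_*]$. For $j\notin S$, the variable $Y_j=\mathcal L^{-1}\int_0^{C_1\ts_*}|X_j^\top\tilde\theta'|\,d\ts$ is a weighted average of absolute values of standard Gaussians. Jensen's inequality gives $\E e^{Y_j^2/4}\le\sqrt2$, so $\Pr(Y_j>\sqrt{8\log d})\le\sqrt2/d^2$. Take a union bound over $j$. On the remaining event, $|X_j^\top\tilde\theta(\ts)|\le\mathcal LY_j\le3\sqrt8\,C_1c_0A\le A/2$.

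(c) For $x^*>0$ and $x\ne x^*$,
\[
\frac{\sinh x-\sinh x^*}{x-x^*}\ge\frac{\sinh x^*}{2x^*}.
\]
For $x\ge0$ this follows from convexity. For $x<0$ the left side is at least $\sinh(\bar x)/(2\bar x)$ with $\bar x=\max\{|x|,x^*\}$, and $\sinh(x)/x$ is increasing. By symmetry the inequality also holds for $x^*<0$.

Fix $M\ge8$, and put $\nu=(M/2)\sigma\sqrt{\log(d)/n}$ and $\Delta_j=X_j^\top(\psi-\psi^*)$. Every $j\in S$ not counted by $s_M$ has $|\hat b_j|\ge\nu$, so $(\tilde b_j-\hat b_j)\Delta_j\ge\nu\Delta_j^2/(8A)$. Each of the other $s_M$ indices has $(\tilde b_j-\hat b_j)\Delta_j\ge0$ and $\Delta_j^2\le64A^2$. Hence $E=\norm{\psi-\psi^*}^2$ satisfies
\[
E'=-2\sum_{j\in S}(\tilde b_j-\hat b_j)\Delta_j\le-\frac{\nu}{4A}\Big(\frac n4E-64A^2s_M\Big).
\]
It follows that
\[
E(\ts_*/16)\le\frac{CA^2}{n}\big(s_M+se^{-c_0M/512}\big).
\]
For $M<8$ the same bound holds because $E\le64A^2s/n$ at all times. Now apply \eqref{eq:flow} with $\ts_0=\ts_*/16$. For $\ts\ge\ts_*/8$,
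\[
\norm{\tilde b-\hat b}^2\le\frac4n\norm{\nabla F}^2\le\frac{CE(\ts_*/16)}{n\ts_*^2}.
\]
Since $A^2/(n\ts_*)^2=\sigma^2\log(d)/(c_0^2n)$, minimizing over $M$ proves (c).
\end{proof}

\subsection{Gradient descent follows the reference flow}

Let $\theta_t=-\bar\eta\sum_{k<t}r_k$, so that $4\lambda\rho_t=X^\top\theta_t$.

\begin{lemma}\label{lem:track}
Suppose $t\le T_1$ and $\bar\eta t\le C_1\ts_*$. Then $t$ is regular, $\norm{b_t-\tilde b(\bar\eta t)}\le\alpha^{0.8}$, and $p_{t,j},m_{t,j}\le\alpha$ for $j\notin S$. Moreover, $\sum_{k<t}\norm{\theta_{k+1}-\theta_k}$ exceeds the length of $\tilde\theta$ on $[0,\bar\eta t]$ by at most $\sqrt\alpha$.
\end{lemma}

\begin{proof}
We show by induction that $\norm{\theta_t-\tilde\theta(\bar\eta t)}\le\alpha^{0.9}$ and that all times before $t$ are regular. Assume this up to time $t$.

Lemma~\ref{lem:exp} gives $D^\pm_{t,j}\le\eta^2\lambda^2t\,\poly\le\alpha$, since $\bar\eta t\le\poly$. For $j\notin S$, Lemma~\ref{lem:flow}(b) gives $|X_j^\top\theta_t|\le A$, so $p_{t,j},m_{t,j}\le a/\alpha\le\alpha$. For $j\in S$ we have $2a\cosh(X_j^\top\tilde\theta)\le10N+2a$. Thus $\mathcal G$ is $\poly$-Lipschitz within distance $2\alpha^{0.9}$ of $\tilde\theta(\bar\eta t)$, and
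\[
|b_{t,j}-2a\sinh(X_j^\top\theta_t)|\le\alpha\,\poly\quad(j\in S),\qquad\norm{b_t-\tilde b(\bar\eta t)}\le\alpha^{0.9}\poly\le\alpha^{0.8}.
\]
In particular $t$ is regular.

If $t<T_1$, then $\norm{\phi_t}\le4\alpha^{3/2}$ by \eqref{eq:bal}, and so $\norm{r_t-\mathcal G(\theta_t)}\le\alpha\,\poly$. Let $\theta(\ts)$ interpolate linearly between the values $\theta(\bar\eta k)=\theta_k$. Each segment has length at most $\bar\eta\,\poly$. Hence $\norm{\theta'+\mathcal G(\theta)}\le\alpha\,\poly$ on $[0,\bar\eta(t+1)]$. By monotonicity of $\mathcal G$, the distance $\norm{\theta-\tilde\theta}$ grows at rate at most $\alpha\,\poly$. It therefore stays below $\alpha\,\poly\le\alpha^{0.9}$, which closes the induction.

Finally, the Lipschitz bound gives $\norm{\theta'-\tilde\theta'}\le\alpha^{0.9}\poly$. Integrating proves the claim on lengths.
\end{proof}

\subsection{Dynamics of the gate}

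Call a time $t$ \emph{quiet} if it is regular, $\norm{v_t}<1/N$, and $|b_{t,j}|\le2\alpha$ for all $j\notin S$. Put $\kappa=\sigma\sqrt{d/n}/20$.

\begin{lemma}\label{lem:gate}
Suppose all times before $t'$ are quiet. Then $\eta t'\le9/(\kappa\alpha)$, and $\eta(t'-t)\le\poly/\norm{v_t}$ for every $t<t'$ with $v_t\ne0$.
\end{lemma}

\begin{proof}
Let $e=X^+\xi^\perp/\norm{X^+\xi^\perp}$ and $q_t=\ip{v_t}e$. At a quiet time,
\[
\norm{X(\phi+b_{S^c})}\le2\sqrt d\,(4N^{-3}+2\alpha\sqrt d)\le\frac1{4N}\le\frac12\norm{\xi^\perp}.
\]
Since $r=X(\phi+b_{S^c})+X(b_S-\hat b)-\xi^\perp$ and $X_S^\top\xi^\perp=0$, we get $-\ip r{\xi^\perp}\ge\norm{\xi^\perp}^2/2$. Using $\norm{X^+\xi^\perp}\le5\norm{\xi^\perp}/\sqrt d$, this gives $-\ip ge\ge\kappa$. By \eqref{eq:bal},
\[
q_{t+1}-q_t\ge\eta\kappa\gamma_t^2\ge\tfrac12\eta\kappa(\alpha^2+q_t^2),\qquad\norm{v_{t+1}-v_t}=\eta\gamma_t^2\norm{g_t}\le\poly\cdot(q_{t+1}-q_t).
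\]
The second inequality gives $q_t\ge\norm{v_t}/\poly$.

By the first, at most $3/(\eta\kappa\alpha)$ times $t<t'$ have $q_t\in[0,\alpha)$. For $0<x<1$, at most $3/(\eta\kappa x)$ have $q_t\in[x,2x)$. Quiet times have $q_t<1$, so summing over dyadic ranges shows that at most $6/(\eta\kappa x)$ have $q_t\ge x$. Taking $x=\alpha$ proves the first claim, and taking $x=q_t$ proves the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:s1}]
By Lemma~\ref{lem:track}, every $t<T_1$ with $\bar\eta t\le C_1\ts_*$ is quiet. Since $\bar\eta\cdot9/(\eta\kappa\alpha)=720\,\ts_*<C_1\ts_*$, Lemma~\ref{lem:gate} forces $\bar\eta T_1\le720\,\ts_*$.

For a lower bound on $T_1$, note that $v_{t+1}-v_t=\gamma_t^2X^\top(\theta_{t+1}-\theta_t)/(4\lambda)$. While $\norm{v_t}\le\alpha$ we have $\gamma_t^2\le4\alpha^2$, and hence
\[
\norm{v_{t+1}-v_t}\le\frac{2\alpha}{U}\norm{\theta_{t+1}-\theta_t}.
\]
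By Lemmas~\ref{lem:flow}(a) and~\ref{lem:track}, the length of $\theta$ up to any $t\le T_1$ with $\bar\eta t\le\ts_*/8$ is at most $3U/8+\sqrt\alpha\le U/2$. By induction, $\norm{v_t}\le\alpha$ at all such times. Therefore $\bar\eta T_1>\ts_*/8$.

The lemma now follows from Lemma~\ref{lem:flow}(c) and Lemma~\ref{lem:track} at $t=T_1$.
\end{proof}

\section{Proof for Stage 2}\label{app:s2}

\begin{proof}[Proof of Lemma~\ref{lem:s2}]
Let $T_2$ be the first time with $\norm{v_t}\ge1/N$. Let $T_3\le\infty$ be the first time at which
\[
\mathcal S_t:=\bar\eta\sum_{T_1\le k<t}\norm{r_k}>\alpha^{1/3}.
\]
Since $\omega_k=-\bar\eta X^\top r_k/2$, for $T_1\le t<T_3$ each $p_{t,j}$ and $m_{t,j}$ is within a factor $1\pm\alpha^{1/3}\poly$ of its value at $T_1$. For these $t$, therefore,
\begin{equation}\label{eq:frozen}
\norm{b_t-b_{T_1}}\le\alpha^{1/3}\poly\le\alpha^{0.3}.
\end{equation}
These times are regular, and those before $T_2$ are quiet. We show that $T_3=\infty$.

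\emph{The gate opens quickly.} All times before $t'=\min\{T_2,T_3\}$ are quiet. Lemma~\ref{lem:gate} gives $\eta(t'-T_1)\le\poly/\sqrt\alpha$. Hence
\[
\mathcal S_{t'}\le\lambda\,\poly/\sqrt\alpha\le\sqrt\alpha\,\poly<\alpha^{1/3}.
\]
So $T_2<T_3$, and also $\eta T_2\le9/(\kappa\alpha)\le\poly/\alpha$.

\emph{The gate stays open.} Steps have length at most $\eta\,\poly$. So the first time $T'$ with $\norm{v_{T'}}\ge1/(2N)$ satisfies $T_1\le T'<T_2$ and $\norm{v_{T'}}\le2/(3N)$. Lemma~\ref{lem:gate} gives $\eta(T_2-T')\le\poly$. By Cauchy--Schwarz and the descent inequality,
\[
(3N)^{-2}\le\norm{v_{T_2}-v_{T'}}^2\le2\eta(T_2-T')(L_{T'}-L_{T_2}).
\]
The loss is nonincreasing, so $L_{T_1}-L_t\ge1/\poly$ for $T_2\le t<T_3$. On the other hand, $\norm{v_{T_1}}\le2\sqrt\alpha$ gives $\norm{\phi_{T_1}}\le\alpha$. With \eqref{eq:frozen},
\[
L_{T_1}-L_t\le\poly\cdot\norm{\beta_t-\beta_{T_1}}\le\poly\cdot(\norm{\phi_t}+\alpha^{0.3}).
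\]
Hence $\norm{\phi_t}\ge1/\poly$. As $\norm{\phi_t}\le\sqrt2\,|\gamma_t|^3$ by \eqref{eq:bal}, we get $|\gamma_t|\ge1/\poly$.

\emph{The loss decays geometrically.} For $T_2\le t<T_3$ we now have $\norm{\nabla L_t}^2\ge\gamma_t^4\norm{g_t}^2\ge L_t/\poly$. Thus $L_{t+1}\le(1-\eta/\poly)L_t$, and these times contribute at most $\lambda\,\poly\le\alpha\,\poly$ to $\mathcal S$. If $T_3$ were finite, we would get $\mathcal S_{T_3}\le\sqrt\alpha\,\poly<\alpha^{1/3}$, a contradiction.

So \eqref{eq:frozen} holds for all $t\ge T_1$. If $t\ge1/(\eta\alpha^2)$, then $t\ge2T_2$ and $L_t\le e^{-\eta t/\poly}L_0\le e^{-\alpha\eta t}L_0$.
\end{proof}

\section{Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:conv} gives the bound on the loss. It also gives $\norm{r_t}\le\eps\tau\sqrt{\mu n}$ for $t\ge T$, so that $\norm{X^+r_t}\le\eps\tau$. By \eqref{eq:decomp} and Lemma~\ref{lem:err},
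\begin{align*}
\norm{\beta_t-\beta^*}^2&\le(\norm z+\eps\tau)^2+(1+10\eps)^2s\tau^2\\
&\le(1+\eps)\norm z^2+(\eps+\eps^2)\tau^2+(1+30\eps)s\tau^2\le(1+\eps)\norm z^2+(1+32\eps)s\tau^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In both cases of Lemma~\ref{lem:data}, $\tau\ge\sigma/\sqrt n$ and $d\norm z^2/(n\tau^2)\le n$. So $R$ is admissible in Theorem~\ref{thm:main}, and case (ii) follows at once. In case (i), with $\ell=\log(d/s)$,
\[
s\tau^2=(1+3\eps)^2\sigma^2\Big(\frac{2s\ell}{n}+\frac{2s\ell}{d-n}\Big).
\]
Since $2s\ell\le\eps n$, the bound of Theorem~\ref{thm:main} is at most $(1+C\eps)\Eopt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the classical prior with one spike in each block. Let $k=\lfloor d/s\rfloor$, which tends to infinity, and fix $s$ disjoint blocks of $k$ coordinates. Independently in each block, set one uniformly random coordinate of $\beta^*$ to
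\[
\nu=\sigma\sqrt{(2-\eps)\log(k)/n},
\]
and set all other coordinates to $0$. Then $\norm{\beta^*}^2=s\nu^2=o(\sigma^2)$. It suffices to bound the probability under this prior.

We first show that the posterior mean $\bar\beta=\E[\beta^*\mid X,y]$ satisfies
\begin{equation}\label{eq:post}
\E\norm{\bar\beta}^2=o(s\nu^2).
\end{equation}
Consider one block, with its spike at position $I$. By Jensen's inequality, revealing the other blocks can only increase its contribution to $\E\norm{\bar\beta}^2$. We then observe $y'=\nu X_I+\xi$, and the posterior on the block is
\[
\pi_j\propto e^{f_j},\qquad f_j=\big(\nu X_j^\top y'-\nu^2\norm{X_j}^2/2\big)/\sigma^2 .
\]
The contribution of the block is at most $\nu^2\,\E\sum_j\pi_j^2=\nu^2\,\E\pi_I$.

Put $\kappa^2=n\nu^2/\sigma^2=(2-\eps)\log k$. Since $\log k=o(n)$, we have $\norm{X_j}^2/n\to1$ uniformly over the block and $\norm{y'}^2/(n\sigma^2)\to1$, in probability. Given $I$, the columns $X_j$ with $j\ne I$ are independent of $y'$. Therefore
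\[
f_I=\kappa^2/2+o_P(\kappa^2),\qquad\max_{j\ne I}f_j=\kappa\sqrt{2\log k}-\kappa^2/2+o_P(\kappa^2).
\]
As $\sqrt{2\log k}/\kappa$ is a constant larger than $1$, we get $\pi_I\to0$ in probability. This proves \eqref{eq:post}.

Now let $\hat\beta$ be any interpolator and put $h=\Pi^\perp\hat\beta$. Let $\Delta=\sum_j|h_j|\beta_j^*/\norm h\ge0$, with $\Delta=0$ if $h=0$. Conditioning on the data and using \eqref{eq:post}, we find $\E\Delta\le\E\norm{\bar\beta}=o(\nu\sqrt s)$, uniformly over estimators. By \eqref{eq:decomp} and $\ip h{\Pi^\perp\beta^*}=\ip h{\beta^*}\le\norm h\Delta$,
\begin{align*}
\norm{\hat\beta-\beta^*}^2&\ge\norm z^2+\norm h^2-2\norm h\Delta+\norm{\Pi^\perp\beta^*}^2\\
&\ge\norm z^2+s\nu^2-\norm{\Pi\beta^*}^2-\Delta^2 .
\end{align*}
By (F2), $\norm z^2=(1+o_P(1))\sigma^2n/(d-n)$ and $\E\norm{\Pi\beta^*}^2=(n/d)s\nu^2=o(\sigma^2n/d)$. By Markov's inequality, the last two terms in the display are $o_P(\Eopt)$. Hence $\norm{\hat\beta-\beta^*}^2\ge(1-\eps/2-o_P(1))\Eopt$, uniformly over estimators.
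\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
Lemma~\ref{lem:s2} gives the bound on the loss. For $t\ge1/(\eta\alpha^2)$ it implies $\norm{X^+r_t}\le\alpha$. Subtracting \eqref{eq:decomp} for $\bor$ from \eqref{eq:decomp} for $\beta_t$ gives
\[
\beta_t-\bor=X^+r_t+\Pi^\perp(b_t-\hat b).
\]
By Lemmas~\ref{lem:s1} and~\ref{lem:s2}, its norm is at most $C\sigma\sqrt{\seff\log(d)/n}+\alpha^{0.8}+\alpha^{0.3}+\alpha$. The last three terms total at most $\alpha^{1/4}$.
\end{proof}

\end{document}
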